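\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\phipr}{\phi_{\mathrm{pr}}}
\newcommand{\phior}{\phi_{\mathrm{or}}}

\title{Minimax estimation and minimax support recovery\\ under arbitrary design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove an exact, non-asymptotic comparison theorem for sparse linear regression. A design $X$ is at least as good as a design $X'$ for recovering the support of $s$-sparse vectors if and only if $\|Xu\|\ge\|X'u\|$ for all $2s$-sparse $u$. Hence the Gaussian sequence model is least favourable among all designs with a given smallest sparse eigenvalue, whatever their number of rows. The same comparison holds for the conditional entropy of the support, which controls the excess of the estimation risk over the oracle risk. As a consequence, the sharp sufficient conditions for exact recovery, almost full recovery and exact estimation in the sequence model extend, with the same constants, to every identifiable design. No restricted isometry, restricted eigenvalue or incoherence condition is needed. We also obtain an estimator that adapts to the scale and to the sparsity of the signal.
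\end{abstract}

\section{Introduction}

\subsection{Statement of the problem}

Consider the linear model
\begin{equation}\label{model}
Y=X\beta+\sigma\xi ,
\end{equation}
where $X\in\R^{n\times p}$ is a deterministic design, $\sigma>0$ is known and $\xi\sim\mathcal N(0,\Id_n)$. Write $\P_\beta$ and $\E_\beta$ for the law of $Y$ and its expectation, $S_\beta$ for the support of $\beta$, and $\eta_\beta\in\{-1,0,1\}^p$ for its vector of signs. Following Ndaoud \cite{N19}, we fix both the sparsity and the scale of the signal:
$$\Omega_{s,a}=\{\beta\in\R^p:\ |\beta|_0\le s,\ \ |\beta_j|\ge a\ \text{ for all } j\in S_\beta\}.$$
The scaled minimax risks of estimation and of prediction are
$$\phi(X,a)=\inf_{\hat\beta}\sup_{\beta\in\Omega_{s,a}}\E_\beta\|\hat\beta-\beta\|^2,\qquad
\phipr(X,a)=\inf_{\hat\beta}\sup_{\beta\in\Omega_{s,a}}\E_\beta\|X(\hat\beta-\beta)\|^2 .$$
Recovery is measured by the probability of a wrong support and by the number of wrong signs,
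$$W(X,a)=\inf_{\hat S}\sup_{\beta\in\Omega_{s,a}}\P_\beta(\hat S\ne S_\beta),\qquad
D(X,a)=\inf_{\hat\eta}\sup_{\beta\in\Omega_{s,a}}\E_\beta|\hat\eta-\eta_\beta|_0 ,$$
where the selectors may be randomized. Least squares on the true support has risk $\sigma^2T(\beta)$, with $T(\beta)=\tr\big((X_{S_\beta}^\top X_{S_\beta})^{-1}\big)$. The oracle risk is $\phior(X)=\sigma^2\max_{|\beta|_0\le s}T(\beta)$. We speak of \emph{exact estimation} if $\phi/\phior\to1$, of \emph{almost full recovery} if $D/s\to0$, and of \emph{exact recovery} if $W\to0$. Throughout,
$$L=\log(p/s),\qquad t=\sqrt{2L}.$$

These problems are well understood in the sequence model $X=\kappa\Id_p$ with $s/p\to0$ \cite{ACR,BNST,N19}. When $\kappa a/\sigma\le(1-\epsilon)t$, the risk $\phi$ is equivalent to $2\sigma^2sL/\kappa^2$. Almost full recovery, exact estimation and (for $s\to\infty$) exact recovery become possible when $\kappa a/\sigma$ reaches, respectively,
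\begin{equation}\label{thresholds}
t+\omega(1),\qquad t+\sqrt{2\log L},\qquad \sqrt{2\log p}+\sqrt{2\log s}.
\end{equation}
The proofs treat one coordinate at a time. This is not possible for a general design, in particular when $n<p$.

Our only assumption on the design is that, for some $\kappa>0$,
\begin{equation}\label{K}
\|Xu\|\ge\kappa\|u\|\qquad\text{whenever }|u|_0\le2s .
\end{equation}
Such a $\kappa$ exists if and only if $s$-sparse vectors are identifiable. The thresholds will be governed by a possibly larger constant, namely any $\rho>0$ such that
\begin{equation}\label{R}
\|X(\beta-\beta')\|\ge\rho\,\|\eta_\beta-\eta_{\beta'}\|\qquad\text{for all }\beta,\beta'\in\Omega_{s,1}.
\end{equation}
Since $\|\beta-\beta'\|\ge\|\eta_\beta-\eta_{\beta'}\|$ on $\Omega_{s,1}$, one can always take $\rho=\kappa$. We address three questions.
\begin{itemize}
\item Can a design satisfying \eqref{K} be worse for support recovery than $\kappa\Id_p$?
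\item Which scale guarantees exact estimation under an arbitrary design, and how much of the support has to be recovered for it?
\item Can this be done without knowing the scale or the sparsity?
\end{itemize}
Proofs are collected in the Appendix.

\medskip
\noindent{\bf Notation.}
The Euclidean norm is $\|\cdot\|$, and $|u|_0$ is the number of non-zero entries of $u$. The $j$th column of $X$ is $X_j$, and $X_S$ is the submatrix of the columns in $S$. We write $Z$ for a standard Gaussian variable and $Q(z)=\P(Z>z)$. Entropies $H(\cdot)$ and $H(\cdot\,|\,\cdot)$ are in nats. The letter $C$ stands for absolute constants, and $x\vee y=\max(x,y)$. For a second design $X'$ with $p$ columns, $Y'=X'\beta+\sigma\xi'$ is the corresponding observation and $\P'_\beta$ is its law.

\subsection{Related literature}

We restrict attention to work on sharp constants and on the comparison of Gaussian experiments.
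\begin{itemize}
\item The risk $\phi$ was introduced in \cite{N19}. That paper gives lower bounds for general designs and upper bounds for the sequence model, where the two are matched up to a factor $4$. Sharp results on recovery in the sequence model are in \cite{ACR,BMNT,BNST}.
\item In \cite{N20}, the first-order transition of $\phi$ is extended to designs whose restricted isometry constant tends to $0$, by a polynomial time method. For isotropic Gaussian designs, the global minimax constant is found in \cite{GGWM,SC}, and exact recovery is studied in \cite{NT}.
\item For correlated designs, \cite{FZ,SPZ,W09} give conditions for recovery or for oracle rates that have the right order but not the constants in \eqref{thresholds}. Sharp exponents of the Hamming risk are obtained in \cite{JZZ} for sparse Gram matrices and random supports.
\item On the whole of $\R^p$, the design $X$ is more informative than $X'$ if and only if $X^\top X-X'^\top X'$ is positive semi-definite \cite{HT}. This gives no comparison with the sequence model when $n<p$.
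\item Testing two convex sets of Gaussian means reduces to testing their closest points. Several convex sets are handled in \cite{GJN} by combining pairwise tests.
\item Our proof uses the Gaussian interpolation of Slepian \cite{Sl} and Kahane \cite{Ka}. The case of simple hypotheses in our comparison should be regarded as known. For equiprobable signals of equal norm, the monotonicity of the error probability in the pairwise distances is Slepian's lemma. The monotonicity of the entropy is the entropic Kneser--Poulsen theorem of Aishwarya and Li \cite{AL}.
\end{itemize}

\subsection{Main contribution}

The main result is a comparison theorem for any finite number of \emph{convex} hypotheses (Theorem \ref{th:comp}): enlarging the distances between different hypotheses can only make them easier to identify. The new observation is that the derivative along the Gaussian interpolation involves only the posterior means within each hypothesis. In sparse regression these means are sparse, although the overall posterior mean is not.

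This yields a complete description of when one design is better than another for support recovery (Theorem \ref{th:iff}). In particular, for all $p$, $s$, $a$ and $\sigma$,
$$\max\{W(X,a):\ X\text{ satisfies \eqref{K}}\}=W(\kappa\Id_p,a).$$
Best subset selection does not attain this bound (Remark \ref{rem:bss}).

We then pass from recovery to estimation. For every design, we bound the risk by the oracle risk of that design plus a term proportional to the Hamming risk of the sequence model (Theorem \ref{th:up}). It follows that the three conditions \eqref{thresholds} on $\rho a/\sigma$ are sufficient under arbitrary design. For estimation this holds in prediction loss without further assumption, and in Euclidean loss when the column norms are of order $\kappa$. The largest value of $\phi$ over the designs satisfying \eqref{K} is asymptotically that of the sequence model outside a narrow transition window, and is within a factor $1+e$ of it inside the window. Finally, one estimator adapts to the scale and to the sparsity (Theorem \ref{th:ad}).

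These results concern statistical limits. The procedures are obtained from Bayes rules by a minimax argument, and we do not claim that they run in polynomial time.

\section{Comparison of designs for support recovery}

We start with a general statement that does not involve sparsity. The sets in it need not be disjoint.

\begin{theorem}\label{th:comp}
Let $\Theta_1,\dots,\Theta_N$ be convex subsets of $\R^p$, and let $X,X'$ be designs such that
\begin{equation}\label{expand}
\|X(\beta-\beta')\|\ge\|X'(\beta-\beta')\|\qquad\text{for all }\beta\in\Theta_i,\ \beta'\in\Theta_j,\ i\ne j.
\end{equation}
\begin{enumerate}
\item[(i)] For every random pair $(I,\beta)$ taking finitely many values, independent of the noise and such that $\beta\in\Theta_I$, we have $H(I\,|\,Y)\le H(I\,|\,Y')$.
\item[(ii)] For every rule $\hat I'$ based on $Y'$, there is a randomized rule $\hat I$ based on $Y$ such that
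$$\P_\beta(\hat I\ne i)\le\P'_\beta(\hat I'\ne i)\qquad\text{for all }i\text{ and all }\beta\in\Theta_i .$$
\end{enumerate}
\end{theorem}

In particular, convex hypotheses can be replaced by points.

\begin{corollary}\label{cor:points}
Let $\Theta_1,\dots,\Theta_N$ be convex, and let $v_1,\dots,v_N$ be points of a Euclidean space such that $\|X(\beta-\beta')\|\ge\|v_i-v_j\|$ for $\beta\in\Theta_i$, $\beta'\in\Theta_j$. Then both conclusions of Theorem \ref{th:comp} hold when $Y'=v_i+\sigma\xi'$ under the $i$th hypothesis.
\end{corollary}

For example, $N$ convex sets of means at mutual distances at least $\delta$ are never harder to identify than the vertices of a regular simplex of side $\delta$. So $\delta\ge(2+\epsilon)\sigma\sqrt{\log N}$ suffices as $N\to\infty$, whereas a union bound over pairwise tests needs the constant $2\sqrt2$.

For sparse regression, the condition of Theorem \ref{th:comp} is also necessary.

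\begin{theorem}\label{th:iff}
For any $1\le s\le p$ and any designs $X,X'$ with $p$ columns, the following are equivalent.
\begin{enumerate}
\item[(a)] $\|Xu\|\ge\|X'u\|$ whenever $|u|_0\le2s$.
\item[(b)] For every selector $\hat S'$ based on $Y'$, there is a selector $\hat S$ based on $Y$ such that
$$\P_\beta(\hat S\ne S_\beta)\le\P'_\beta(\hat S'\ne S_\beta)\qquad\text{whenever }|\beta|_0\le s.$$
\end{enumerate}
\end{theorem}

The inequality in (b) holds at every sparse $\beta$ simultaneously. Thus any bound on the probability of wrong recovery in the sequence model, including an adaptive one, transfers to every design satisfying \eqref{K}.

\begin{corollary}\label{cor:rec}
If $X$ satisfies \eqref{K}, then $W(X,a)\le W(\kappa\Id_p,a)$ for all $a>0$. If $X$ satisfies \eqref{R}, then
$$W(X,a)\le\inf_{\lambda>0}\big\{2p\,Q(\lambda)+s\,Q(\rho a/\sigma-\lambda)\big\}.$$
In particular, exact recovery holds if $s\to\infty$ and $\rho a/\sigma\ge\sqrt{2\log p}+\sqrt{2\log s}$. For $X=\rho\Id_p$ and $s\le p/2$, this threshold cannot be multiplied by a constant smaller than $1$.
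\end{corollary}

Two natural routes to these results are not available.

\begin{remark}
When $n<p$, the sequence model cannot be simulated from $Y$. Indeed, a simulation valid on $\Omega_{1,a}$ would give $f\in L^2(\P_0)$ with $\E_{ze_j}f(Y)=ze_j$ for $z\ge a$, where $(e_j)$ is the canonical basis. Both sides are entire functions of $z$. Differentiating at $0$ gives $\E_0[f(Y)Y^\top]X=\sigma^2\Id_p$, which is impossible.
\end{remark}

\begin{remark}\label{rem:bss}
Best subset selection can fail above the threshold. Take $s=\sigma=1$, $X_1=2e_1$ and $X_j=2e_1+\sqrt2e_j$ for $2\le j\le p$. Then \eqref{K} holds with $\kappa^2=4/5$, and Corollary \ref{cor:rec} gives exact recovery at $a=1.9\sqrt{\log p}$. Let $\beta=ae_1$ and $c=Y_1/2=a+\xi_1/2$. The fit $cX_j$ is better than every multiple of $X_1$ as soon as $\xi_j>c/\sqrt2>0$. Since $1.9<2$, this happens for some $j$ with probability tending to $1$.
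\end{remark}

\section{Optimal scaled minimax estimators under arbitrary design}

We first state lower bounds. They refine Theorems 2 and 3 of \cite{N19} for the quadratic loss and are valid for all $s\ge1$. The second one uses the change of measure of Verd\'u and Han \cite{VH}.

\begin{theorem}\label{th:low}
Let $X$ satisfy \eqref{K} and let $a>0$. Then $\phi(X,a)\ge\phior(X)$ and $\phipr(X,a)\ge\sigma^2s$. Moreover, suppose that the columns of $X$ lie in a ball of radius $\nu$, and let $m=\lfloor p/s\rfloor$. For every $\theta\in(0,1)$ with $\theta^2m\ge1$,
$$\min\Big\{\frac{\phi(X,a)}{a^2},\,D(X,a)\Big\}\ge(1-\theta)\,s\left[Q\Big(\frac{\nu a}{2\sigma}-\frac{\sigma\log(\theta^2m)}{\nu a}\Big)-\theta\right].$$
\end{theorem}

The link between estimation and recovery is the next lemma. Its first identity is a form of the relation between mutual information and mean squared error \cite{GSV}. A related area argument is used in \cite{RXZ} to prove lower bounds under Gaussian design.

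\begin{lemma}\label{lem:area}
Let $(I,\beta)$ be a random pair taking finitely many values, independent of $\xi$, such that $|\beta|_0\le s$ and $I$ determines $S_\beta$. For $u\in(0,1]$ set $Y_u=\sqrt uX\beta+\sigma\xi$ and
$$H(u)=H(I\,|\,Y_u),\qquad V(u)=\E\big\|X\big(\E[\beta\,|\,Y_u,I]-\E[\beta\,|\,Y_u]\big)\big\|^2 .$$
Then, for $\tau\in(0,1)$,
\begin{equation}\label{area}
A_\tau:=\frac1{1-\tau}\int_\tau^1V(u)\,du=2\sigma^2\,\frac{H(\tau)-H(1)}{1-\tau}.
\end{equation}
Let $c_\tau=\log(1/\tau)/(1-\tau)\le\tau^{-1/2}$. In model \eqref{model}, the Bayes risk is at most
\begin{enumerate}
\item[(a)] $c_\tau\sigma^2\E|\beta|_0+A_\tau$ for the loss $\|X(\hat\beta-\beta)\|^2$;
\item[(b)] $c_\tau\sigma^2\E T(\beta)+A_\tau/\kappa^2$ for the loss $\|\hat\beta-\beta\|^2$, under \eqref{K};
\item[(c)] $2A_\tau/(\rho a)^2$ for the loss $|\hat\eta-\eta_\beta|_0$, under \eqref{R}, if $\beta\in\Omega_{s,a}$ and $I=\eta_\beta$.
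\end{enumerate}
\end{lemma}

A first consequence relates the two minimax problems for each individual design.

\begin{proposition}\label{prop:inter}
Let $X$ satisfy \eqref{R}, let $a,\delta>0$ and put $D=D(X,a)$. Then
$$\phipr(X,a)\ge\frac{\rho^2a^2D}{2},\qquad
\phipr\big(X,(1+\delta)a\big)\le(1+\delta)\,\sigma^2\Big(s+\frac{2D}{\delta}\log\frac{2ep}{D}\Big).$$
\end{proposition}

So $o(s/L)$ sign errors at scale $a$ suffice for the oracle prediction risk at scale $(1+o(1))a$. Conversely, if $\rho a/\sigma$ is at least of order $t$, a prediction risk of order $\sigma^2s$ forces $D=O(s/L)$. The number of errors that can be afforded is thus of order $s/\log(p/s)$.

Combining Lemma \ref{lem:area} with the comparison theorem gives our main upper bounds.

\begin{theorem}\label{th:up}
Let $1\le s\le p/100$, and let $X$ satisfy \eqref{K} and \eqref{R}.
\begin{enumerate}
\item[(i)] There are estimators $\hat\beta,\tilde\beta$ such that, whenever $|\beta|_0\le s$,
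$$\kappa^2\,\E_\beta\|\hat\beta-\beta\|^2\ \vee\ \E_\beta\|X(\tilde\beta-\beta)\|^2\le\sigma^2s\,(2L+C\log L).$$
\item[(ii)] Assume that $b:=\rho a/\sigma\ge t$, and set
$$y=\frac b2-\frac Lb,\qquad \Psi=\Big(e+\frac Ct+\frac{Cy}{b}\Big)\,s\,Q(y).$$
There are estimators $\hat\beta,\tilde\beta$ and a selector $\hat\eta$ such that, for all $\beta\in\Omega_{s,a}$,
\begin{align*}
\E_\beta\|\hat\beta-\beta\|^2&\le(1+6/b)\,\sigma^2T(\beta)+(\rho/\kappa)^2a^2\Psi,\\
\E_\beta\|X(\tilde\beta-\beta)\|^2&\le(1+6/b)\,\sigma^2|\beta|_0+\rho^2a^2\Psi,\\
\E_\beta|\hat\eta-\eta_\beta|_0&\le2\Psi .
\end{align*}
\end{enumerate}
\end{theorem}

Part (i) only counts supports, and the comparison theorem enters in part (ii). Since $0\le y\le b/2$, we have $\Psi\le CsQ(y)$. The quantity $sQ(y)$ is the leading term of the Hamming risk in the sequence model \cite{BNST}, and there is no loss in the argument of $Q$.

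\begin{corollary}\label{cor:exact}
Let $s/p\to0$, and consider any sequence of designs satisfying \eqref{K} and \eqref{R}. Put $\chi=\max_j\|X_j\|/\kappa$.
\begin{enumerate}
\item[(i)] If $\rho a/\sigma-t\to\infty$, then almost full recovery holds.
\item[(ii)] If $\rho a/\sigma\ge t+\sqrt{2\log L}$, then $\phipr(X,a)=(1+o(1))\sigma^2s$. If also $\chi=O(1)$, then
\begin{equation}\label{exactest}
\phi(X,a)=(1+o(1))\,\sigma^2\max_{|S|=s}\tr\big((X_S^\top X_S)^{-1}\big).
\end{equation}
\item[(iii)] If $\rho a/\sigma\ge(1+\epsilon)t$ for a fixed $\epsilon>0$, then \eqref{exactest} holds whenever $\log\chi=o(L)$.
\end{enumerate}
\end{corollary}

The next corollary describes the worst design at all scales. Set
$$x=\frac{\kappa a}{\sigma}-t,\qquad \Phi(a)=\frac{\sigma^2s}{\kappa^2}\,\big(1\vee t^2Q(x)\big).$$

\begin{corollary}\label{cor:worst}
Let $s/p\to0$. Uniformly in $a>0$,
$$(1-o(1))\,\Phi(a)\le\phi(\kappa\Id_p,a)\le\sup_X\phi(X,a)\le(1+e+o(1))\,\Phi(a),$$
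where the supremum is over all $n$ and all $X\in\R^{n\times p}$ satisfying \eqref{K}. The constant $1+e$ can be replaced by $1$ if $x\to-\infty$ or if $t^2Q(x)\to0$.
\end{corollary}

If $x\le(1-\epsilon)\sqrt{2\log L}$, then $t^2Q(x)\to\infty$. So even the second-order term in Corollary \ref{cor:exact}(ii) cannot be improved in general. By Theorem \ref{th:low}, the first-order threshold is also sharp for each individual design with $\nu\le(1+o(1))\rho$. Since no upper bound on the sparse eigenvalues is involved, this covers heavy-tailed designs.

\begin{corollary}\label{cor:random}
Let the rows of $X$ be i.i.d.\ copies of a vector $\zeta$ with $\E\zeta\zeta^\top=\Id_p$ and $\E(\zeta^\top v)^4\le K\|v\|^4$ for all $v$, where $K$ is fixed. Assume that $s/p\to0$ and $sL/n\to0$, and fix $\epsilon\in(0,1)$. Then, in probability with respect to $X$,
$$\frac{n\,\phi(X,a)}{2\sigma^2sL}\to1\quad\text{if }a\le(1-\epsilon)\frac{\sigma t}{\sqrt n},\qquad\quad
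\frac{n\,\phi(X,a)}{\sigma^2s}\to1\quad\text{if }a\ge(1+\epsilon)\frac{\sigma t}{\sqrt n},$$
and $W(X,a)\to0$ if $\sqrt n\,a/\sigma\ge(1+\epsilon)\big(\sqrt{2\log p}+\sqrt{2\log s}\big)$.
\end{corollary}

\section{Adaptive scaled minimax estimators}

The estimators of Theorem \ref{th:up} depend on $a$ and on the sparsity. In this section $s$ is only an upper bound on the sparsity, for which \eqref{K} holds. Fix $\delta\in(0,1/2]$. For $1\le k\le s$ define
$$L_k=\log(p/k),\quad t_k=\sqrt{2L_k},\quad y_k=\sqrt{2\log(t_k/\delta)},\quad
a_k=\frac{\sigma\big(y_k+\sqrt{y_k^2+t_k^2}\,\big)}{\kappa\sqrt{1-\delta}} .$$

\begin{theorem}\label{th:ad}
Let $1\le s\le p/100$ and let $X$ satisfy \eqref{K}. There is an estimator $\hat\beta$, depending only on $X,\sigma,s,\kappa,\delta$, such that for every $\beta$ with $k=|\beta|_0\le s$,
$$\E_\beta\|\hat\beta-\beta\|^2\le\frac{\sigma^2}{\kappa^2}\Big(\frac{2kL_k}{1-\delta}+Ck\log L_k+\frac{C\log(k+2)}{\delta}\Big),$$
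and, if in addition $\beta\in\Omega_{k,a_k}$,
$$\E_\beta\|\hat\beta-\beta\|^2\le\frac{\sigma^2T(\beta)}{\sqrt{1-\delta}}+\frac{C\sigma^2}{\kappa^2}\Big(\frac k{y_k}+\frac{\log(k+2)}{\delta}\Big).$$
For $\beta=0$, only the terms in $\log(k+2)$ are present.
\end{theorem}

Suppose that $s/p\to0$, and choose $\delta\to0$ with $\delta\ge1/t_s$. Then $a_k=(1+o(1))\sigma t_k/\kappa$ uniformly in $k$. The first bound equals $(2+o(1))\sigma^2kL_k/\kappa^2$ for every $k\ge1$. The second equals the oracle risk up to $o(\sigma^2k/\kappa^2)$ as soon as $\delta k/\log(k+2)\to\infty$. Hence one estimator covers both the hard recovery regime and the hard estimation regime of \cite{N19}.

\section{Conclusion}

Designs are ordered for support recovery exactly as their Gram matrices are ordered on sparse vectors. The sequence model is therefore the worst case, and its thresholds for recovery and for scaled minimax estimation give guarantees under arbitrary design. Two questions remain open. We do not know whether the factor $1+e$ can be removed in the transition window. We also do not know for which designs, beyond the nearly orthogonal ones, the same thresholds can be reached in polynomial time.

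\appendix
\section*{Appendix}

After dividing $Y$, $\beta$ and $a$ by $\sigma$, we assume that $\sigma=1$. Let $\gamma$ be the standard Gaussian density and
$$J(z)=\E(Z-z)_+=\int_z^\infty Q,\qquad M(z)=\frac{Q(z)}{\gamma(z)}=\int_0^\infty e^{-zv-v^2/2}dv,\qquad d(z)=\frac{J(z)}{Q(z)}=\frac1{M(z)}-z .$$
The function $M$ is decreasing. So is $d$, because $d(z)$ is the mean of the density proportional to $e^{-zv-v^2/2}$ on $v>0$. Also $d(0)<1$. For $z>0$ we have $Q(z)\le\gamma(z)/z$, hence $J(z)\le Q(z)/z$. Finally, $-(\log Q)'(z)=z+d(z)\le z+1$ for $z\ge0$, so that
\begin{equation}\label{dlow}
d(z)=\int_0^\infty\frac{Q(z+v)}{Q(z)}\,dv\ge M(z+1)\ge\frac1{z+2},\qquad z\ge0 .
\end{equation}

The first lemma is a standard form of the minimax theorem. Its case of a simplex covers randomized selectors.

\begin{lemma}\label{lem:minimax}
Consider observations $\mathcal N(\mu_\theta,\Id_n)$, $\theta\in\Theta$, and decisions in a closed convex subset $\mathcal A$ of a Euclidean space. Assume either that $\mathcal A$ is a simplex and the loss is non-negative and linear in the decision, or that the loss is $\|z-g(\theta)\|^2$ with $g(\theta)\in\mathcal A$. Let $B:\Theta\to[0,\infty)$. If the Bayes risk of every finitely supported prior $\pi$ is at most $\int B\,d\pi$, then some rule has risk at most $B(\theta)$ for all $\theta$.
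\end{lemma}

\begin{proof}
Fix $\theta_0$, and let $R(\theta,f)$ be the risk of a rule $f$. Let $K_{\theta,\epsilon}$ be the set of $\mathcal A$-valued $f\in L^2(\P_{\theta_0})$ with $R(\theta,f)\le B(\theta)+\epsilon$. It is convex. It is closed by Fatou's lemma, as all the measures are equivalent, and hence weakly closed. The set $K_{\theta_0,1}$ is bounded, hence weakly compact. It therefore suffices to show that $\bigcap_{\theta\in F}K_{\theta,\epsilon}\neq\emptyset$ for every finite $F$ and every $\epsilon>0$.

If this fails, the convex set $\{r\in\R^F: r\ge R(\cdot,f)-B\text{ for some bounded rule }f\}$ is disjoint from $(-\infty,\epsilon]^F$. Separating the two sets gives a probability $\pi$ on $F$ with $\int(R(\cdot,f)-B)\,d\pi\ge\epsilon$ for all bounded $f$. The Bayes rule of $\pi$ is bounded, which is a contradiction.
\end{proof}

We now set up the interpolation. Let $(I,\beta)$ take the values $(i_k,\beta^k)$ with probabilities $\pi_k>0$, and discard the labels of probability zero. For a positive semi-definite $G\in\R^{p\times p}$ and $g\in\R^p$, put
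$$w_k=\pi_k\exp\Big(g^\top\beta^k-\tfrac12(\beta^k)^\top G\beta^k\Big),\qquad
\Lambda_i=\sum_{k:\,i_k=i}w_k,\qquad m_i=\frac1{\Lambda_i}\sum_{k:\,i_k=i}w_k\beta^k,$$
and $\bar\Lambda=\sum_i\Lambda_i$. Let $U_F(G)=\E F(\Lambda)$ with $g\sim\mathcal N(0,G)$, where $F$ is one of
$$F_r(\Lambda)=\Big(\sum_i\Lambda_i^r\Big)^{1/r}\quad(1<r<\infty),\qquad F_H(\Lambda)=\sum_i\Lambda_i\log\frac{\bar\Lambda}{\Lambda_i}.$$
When $G=X^\top X$ and $g=X^\top Y$, the marginal density of $Y$ with respect to $\mathcal N(0,\Id_n)$ is $\bar\Lambda$. Moreover, $\P(I=i\,|\,Y)=\Lambda_i/\bar\Lambda$ and $m_i=\E[\beta\,|\,Y,I=i]$. Therefore, using $F_r\le\bar\Lambda$ and dominated convergence for the second equality,
\begin{equation}\label{meaning}
U_{F_H}(X^\top X)=H(I\,|\,Y),\qquad \lim_{r\to\infty}U_{F_r}(X^\top X)=\max_{\hat I}\P(\hat I(Y)=I).
\end{equation}
For $i\ne j$,
\begin{equation}\label{signs}
\partial_{ij}F_H=\frac1{\bar\Lambda}>0,\qquad \partial_{ij}F_r=-(r-1)(\Lambda_i\Lambda_j)^{r-1}F_r^{1-2r}<0 .
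\end{equation}

\begin{lemma}\label{lem:interp}
Let $G_0,G_1$ be positive semi-definite, $\Delta=G_1-G_0$ and $G_u=G_0+u\Delta$. Then $u\mapsto U_F(G_u)$ is continuous on $[0,1]$, and on $(0,1)$
$$\frac d{du}U_F(G_u)=-\frac14\,\E\sum_{i\ne j}\partial_{ij}F(\Lambda)\,\Lambda_i\Lambda_j\,(m_i-m_j)^\top\Delta\,(m_i-m_j),$$
where the right side is computed with $G=G_u$ and $g\sim\mathcal N(0,G_u)$.
\end{lemma}

\begin{proof}
Let $f(g,u)$ be the value of $F(\Lambda)$ at $(g,G_u)$. Take $g_u=\sqrt{1-u}\,g_0+\sqrt u\,g_1$, with independent $g_0\sim\mathcal N(0,G_0)$ and $g_1\sim\mathcal N(0,G_1)$. The functions $\Lambda_i$ and $1/\Lambda_i$ grow at most exponentially in $\|g\|$, uniformly in $u$, and so do $f$ and its derivatives. This gives the continuity, and allows differentiation under the expectation and Gaussian integration by parts:
$$\frac d{du}\E f(g_u,u)=\E\Big[\partial_uf+\tfrac12\tr\big(\Delta\nabla_g^2f\big)\Big].$$
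By the chain rule,
\begin{align*}
\partial_uf&=-\tfrac12\sum_k\partial_{i_k}F\;w_k\,(\beta^k)^\top\Delta\beta^k,\\
\nabla_g^2f&=\sum_k\partial_{i_k}F\;w_k\,\beta^k(\beta^k)^\top+\sum_{i,j}A_{ij}\,m_im_j^\top,\qquad A_{ij}=\partial_{ij}F\;\Lambda_i\Lambda_j .
\end{align*}
The terms containing first derivatives of $F$ cancel, which leaves $\frac12\E\sum_{i,j}A_{ij}m_i^\top\Delta m_j$. Since $F$ is homogeneous of degree one, Euler's relation applied to $\partial_iF$ gives $\sum_jA_{ij}=0$. As $A$ is symmetric,
$$\sum_{i,j}A_{ij}(m_i-m_j)^\top\Delta(m_i-m_j)=-2\sum_{i,j}A_{ij}m_i^\top\Delta m_j ,$$
and the formula follows.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:comp}}]
Fix a finitely supported law of $(I,\beta)$ with $\beta\in\Theta_I$. Apply Lemma \ref{lem:interp} with $G_0=X'^\top X'$ and $G_1=X^\top X$. Each $m_i$ is a convex combination of points of $\Theta_i$, so $m_i\in\Theta_i$. By \eqref{expand}, for $i\ne j$,
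$$(m_i-m_j)^\top\Delta(m_i-m_j)=\|X(m_i-m_j)\|^2-\|X'(m_i-m_j)\|^2\ge0 .$$
In view of \eqref{signs}, $U_{F_H}(G_u)$ is non-increasing and $U_{F_r}(G_u)$ is non-decreasing. By \eqref{meaning}, the first fact is (i). The second shows that the Bayes probability of error is no larger for $Y$ than for $Y'$. It is therefore at most the prior mean of $B(i,\beta)=\P'_\beta(\hat I'\ne i)$. Lemma \ref{lem:minimax} with parameter $\theta=(i,\beta)$ gives (ii).
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:points}}]
Apply Theorem \ref{th:comp} to the convex sets $\Theta_i\times\{v_i\}$ and to the linear maps $(\beta,v)\mapsto X\beta$ and $(\beta,v)\mapsto v$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:iff}}]
Assume (a). The subspaces $\Theta_S=\{\beta:S_\beta\subseteq S\}$, $|S|\le s$, satisfy \eqref{expand}. We may assume that $|\hat S'|\le s$. Theorem \ref{th:comp}(ii), used at the pairs $(S_\beta,\beta)$, gives (b).

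Assume (b), and let $|u|_0\le2s$ with $X'u\ne0$. Write $u=\beta-\beta'$, where $\beta$ and $\beta'$ are $s$-sparse with disjoint supports. Their supports differ. The likelihood ratio test between $\beta$ and $\beta'$ defines a selector $\hat S'$ whose two error probabilities equal $Q(\|X'u\|/2)$. By the Neyman--Pearson lemma, the two error probabilities of any selector based on $Y$ add up to at least $2Q(\|Xu\|/2)$. Hence $\|Xu\|\ge\|X'u\|$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:rec}}]
The first claim is Theorem \ref{th:iff} with $X'=\kappa\Id_p$. For the second, consider the convex sets $\Theta_\eta=\{\beta\in\Omega_{s,a}:\eta_\beta=\eta\}$. By \eqref{R},
\begin{equation}\label{sep}
\|X(\beta-\beta')\|\ge\rho a\,\|\eta-\eta'\|\qquad\text{for }\beta\in\Theta_\eta,\ \beta'\in\Theta_{\eta'} .
\end{equation}
So Corollary \ref{cor:points} applies with $v_\eta=\rho a\eta$. The rule $\hat\eta'_j=\operatorname{sign}(Y'_j)\mathbf 1(|Y'_j|>\lambda)$ fails with probability at most $2pQ(\lambda)+sQ(\rho a-\lambda)$. The choice $\lambda=\sqrt{2\log p}$ and the bound $Q(z)\le\gamma(z)/z$ give exact recovery.

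For $X=\rho\Id_p$, let $\beta$ be $a$ times the indicator of a uniformly distributed set of size $s$. The Bayes selector keeps the $s$ largest observations. The largest observation off the support is $\sqrt{2\log p}+O_P(1)$, and the smallest one on the support is $\rho a-\sqrt{2\log s}+O_P(1)$. This proves the last claim.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:low}}]
Fix $S$ with $|S|=s$. Put the product cosine-squared prior on $[a,a+2R]^S$, whose Fisher information is $\pi^2R^{-2}\Id_s$. By the matrix van Trees inequality \cite{VT}, the mean squared error matrix of any estimator of $\beta_S$ is at least $(X_S^\top X_S+\pi^2R^{-2}\Id_s)^{-1}$. Letting $R\to\infty$ gives the first two bounds. For prediction, one first projects $X\hat\beta$ on the span of $X_S$.

Next, take $s$ disjoint blocks of $m$ coordinates. Independently in each block, put the value $a$ at one uniformly chosen position $j^*$, and zero elsewhere. The Bayes risk on a block can only decrease if the other blocks are revealed. Let $c$ be the centre of the ball containing the columns. We then observe $\tilde Y=a(X_{j^*}-c)+\xi$. Set
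$$b_j=a\|X_j-c\|\le\nu a,\qquad \ell_j=\exp\big(a(X_j-c)^\top\tilde Y-b_j^2/2\big),\qquad \bar\ell=\frac1m\sum_j\ell_j .$$
The posterior probabilities are $q_j=\ell_j/(m\bar\ell)$. The Bayes quadratic risk divided by $a^2$, and the Bayes Hamming risk, are both at least
$$\E\sum_jq_j(1-q_j)=\E(1-q_{j^*}).$$
Since $\bar\ell$ is the density of $\tilde Y$ with respect to $\mathcal N(0,\Id_n)$, we have $\P(\bar\ell\le\theta)\le\theta$. Given $j^*=j$, the variable $\log\ell_j$ is $\mathcal N(b_j^2/2,b_j^2)$. As $\log(\theta^2m)\ge0$,
$$\P(\ell_{j^*}\le\theta^2m)\ge Q\Big(\frac{\nu a}2-\frac{\log(\theta^2m)}{\nu a}\Big).$$
On the event $\{\ell_{j^*}\le\theta^2m,\ \bar\ell>\theta\}$ we have $q_{j^*}\le\theta$. Summing over the blocks completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:area}}]
Fix $u$, and let $m_i=\E[\beta\,|\,Y_u,I=i]$ and $\bar m=\E[\beta\,|\,Y_u]$. Let $I'$ be drawn from the posterior law of $I$, independently of $I$ given $Y_u$. Then
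$$V(u)=\tfrac12\E\|X(m_I-m_{I'})\|^2,\qquad \E\|m_I-\bar m\|^2=\tfrac12\E\|m_I-m_{I'}\|^2 .$$
Lemma \ref{lem:interp} with $F=F_H$, $G_0=0$ and $G_1=X^\top X$ gives $H'(u)=-\frac14\E\|X(m_I-m_{I'})\|^2=-V(u)/2$. This proves \eqref{area}.

Now consider the three Bayes risks given $Y_u$. Since $I$ determines the support, $m_I$ is at least as good as least squares on $S_\beta$. Hence
$$\E\|X(\beta-\bar m)\|^2=\E\|X(\beta-m_I)\|^2+V(u)\le\frac{\E|\beta|_0}u+V(u).$$
The vector $m_I-m_{I'}$ is $2s$-sparse, so \eqref{K} gives
$$\E\|\beta-\bar m\|^2=\E\|\beta-m_I\|^2+\tfrac12\E\|m_I-m_{I'}\|^2\le\frac{\E T(\beta)}u+\frac{V(u)}{\kappa^2}.$$
In case (c) we have $m_\eta\in\Theta_\eta$. By \eqref{sep}, the randomized selector $I'$ satisfies
\begin{equation}\label{ham}
\E|I'-I|_0\le\E\|I'-I\|^2\le\frac{2V(u)}{(\rho a)^2}.
\end{equation}
For $u\le1$, one can simulate $Y_u$ from $Y=Y_1$ by rescaling and adding noise. So the three bounds also hold for the Bayes risks given $Y$. It remains to average them over $u\in[\tau,1]$. The inequality $c_\tau\le\tau^{-1/2}$ is the one between the logarithmic and geometric means.
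\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:inter}}]
For a finitely supported prior on $\Omega_{s,a}$ and $I=\eta_\beta$, the quantity $V(1)$ is at most the Bayes prediction risk, hence at most $\phipr(X,a)$. The first inequality follows from \eqref{ham} and Lemma \ref{lem:minimax}.

For the second, take a finitely supported prior on $\Omega_{s,(1+\delta)a}$ and $\tau=(1+\delta)^{-2}$. Since $\sqrt\tau\beta\in\Omega_{s,a}$, the Bayes selector based on $Y_\tau$ has coordinatewise error probabilities $\epsilon_j$ with $\sum_j\epsilon_j\le D\le s$. By Fano's inequality and concavity,
$$H(\tau)\le\sum_j\epsilon_j\log\frac{2e}{\epsilon_j}\le D\log\frac{2ep}D .$$
Also $c_\tau\le1+\delta$ and $1-\tau\ge\delta/(1+\delta)$. We conclude by Lemma \ref{lem:area}(a) and Lemma \ref{lem:minimax}.
\end{proof}

The only computation needed in the sequence model is the following one.

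\begin{lemma}\label{lem:seq}
Let $\eta\in\{-1,0,1\}^p$ be random with $|\eta|_0\le s$, and let $Y'=b\eta+\xi'$ with $b>0$. With $y=b/2-L/b$,
$$H(\eta\,|\,Y')\le s\,\big(bJ(y)+14\,Q(y)\big).$$
\end{lemma}

\begin{proof}
Put $\lambda=b-y=b/2+L/b$. Then $\lambda\ge y$, $b\le2\lambda$ and $p\gamma(\lambda)=s\gamma(y)$. Let $q(\cdot\,|\,z)$ be the probability on $\{0,1,-1\}$ with weights proportional to $1$, $e^{b(z-\lambda)}$ and $e^{b(-z-\lambda)}$. By Gibbs' inequality,
$$H(\eta\,|\,Y')\le-\sum_j\E\log q(\eta_j\,|\,Y_j').$$
Let $h(c,z)=\E\log(1+e^{c(Z-z)})$. We use $\log(1+v+w)\le\log(1+v)+\log(1+w)$ for $v,w\ge0$. Given $\eta$, a zero coordinate contributes at most $2h(b,\lambda)$, and a non-zero one at most $h(b,y)+h(2b,b)$.

Since $\log(1+e^v)\le v_+ +e^{-|v|}$, we have $h(c,z)\le cJ(z)+\E e^{-c|Z-z|}$. For $z\ge0$,
$$\E e^{-c|Z-z|}=\gamma(z)\int_{\R}e^{-c|v|-zv-v^2/2}\,dv\le2\gamma(z)M(c-z).$$
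Therefore
\begin{align*}
p\,h(b,\lambda)&\le2pQ(\lambda)+2p\gamma(\lambda)M(y)=2s\gamma(y)\big(M(\lambda)+M(y)\big)\le4sQ(y),\\
h(2b,b)&\le2bJ(b)+2Q(b)\le4Q(b)\le4Q(y),\\
h(b,y)&\le bJ(y)+2Q(y).
\end{align*}
In the last line we used $M(\lambda)\le M(y)$ if $y\ge0$, and $1\le2Q(y)$ if $y<0$. Adding the contributions proves the lemma.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:up}}]
By Lemma \ref{lem:minimax}, it is enough to bound the Bayes risks of finitely supported priors by the prior means of the right sides. For prediction, the decision space is the range of $X$.

(i) Take $I=S_\beta$ and $\tau=1/L$ in Lemma \ref{lem:area}. There are at most $(ep/s)^s$ supports, so $H(\tau)\le s(L+1)$. Also $T(\beta)\le s/\kappa^2$. The result follows from
$$\frac{\log L+2L+2}{1-1/L}\le2L+C\log L .$$

(ii) Take $I=\eta_\beta$. Note that $b\ge t\ge3$ and $y\ge0$. Write $d=d(y)<1$. The inverse of the map $b\mapsto b/2-L/b$ is $z\mapsto z+\sqrt{z^2+t^2}$, whose derivative lies in $[1-1/t,2]$ for $z\ge-1$. Let $b_0$ be its value at $y-d$. Then
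$$(1-1/t)\,d\le b-b_0\le2,\qquad b_0\ge b/3 .$$
Choose $\tau=(b_0/b)^2$. We obtain
\begin{equation}\label{tau}
c_\tau\le\frac b{b_0}\le1+\frac6b,\qquad 1-\tau=\frac{(b-b_0)(b+b_0)}{b^2}\ge\frac{2b_0d\,(1-1/t)}{b^2}.
\end{equation}
By \eqref{sep}, Corollary \ref{cor:points} applies to the design $\sqrt\tau X$ and the points $v_\eta=b_0\eta$. Together with Lemma \ref{lem:seq}, it gives
$$H(\tau)\le s\big(b_0J(y-d)+14\,Q(y-d)\big).$$
We have $(\log J)'(z)=-1/d(z)$, and $d(z)\ge d$ for $z\le y$. Hence
$$J(y-d)\le eJ(y)=e\,d\,Q(y),\qquad Q(y-d)\le J(y-d)/d\le e\,Q(y).$$
Using $H(1)\ge0$, \eqref{tau} and \eqref{dlow}, we get
$$A_\tau\le\frac{2H(\tau)}{1-\tau}\le\frac{e\,b^2sQ(y)}{1-1/t}\Big(1+\frac{14}{b_0d}\Big)\le\frac{e\,b^2sQ(y)}{1-1/t}\Big(1+\frac{42(y+2)}b\Big)\le b^2\Psi .$$
Since $b=\rho a$, the three bounds follow from parts (b), (a) and (c) of Lemma \ref{lem:area}.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:exact}}]
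Write $b=\rho a=t+x$, so that $y=x-x^2/(2b)$. We have $|(\log Q)'(z)|\le|z|+1$ for all $z$. So for $|x|\le t^{1/4}$, a change of $x$ by $O(t^{-1/2})$ multiplies $Q(x)$ by $1+o(1)$. For $x\ge0$ we have $y\ge x/2$, and for $x\ge t^{1/4}$ we have $b\le x^4+x$. Therefore, uniformly in $x$,
\begin{equation}\label{window}
b^2Q(y)=(1+o(1))\,t^2Q(x)\quad\text{if }|x|\le t^{1/4},\qquad b^2Q(y)=o(1)\quad\text{if }x\ge t^{1/4}.
\end{equation}
Part (i) follows from $\Psi\le CsQ(x/2)$.

If $x\ge\sqrt{2\log L}$, then $t^2Q(x)\le1/x\to0$, so $b^2\Psi=o(s)$ by \eqref{window}. Moreover, $\phior(X)\ge s/\max_j\|X_j\|^2=s/(\chi\kappa)^2$. Theorems \ref{th:low} and \ref{th:up} then give
$$1\le\frac{\phipr(X,a)}s\le1+\frac6b+\frac{b^2\Psi}s,\qquad 1\le\frac{\phi(X,a)}{\phior(X)}\le1+\frac6b+\frac{\chi^2b^2\Psi}s .$$
This proves (ii). In case (iii), $y/b$ is bounded below by a positive constant depending on $\epsilon$. Hence $b^2\Psi/s\le e^{-c_\epsilon L}$ eventually, for some $c_\epsilon>0$, and the same display applies.
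\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:worst}}]
Take $\rho=\kappa$. For $x\le0$, Theorem \ref{th:up}(i) gives $\phi(X,a)\le(1+o(1))st^2/\kappa^2$, while $Q(x)\ge1/2$. For $x\ge0$, Theorem \ref{th:up}(ii) and \eqref{window} give
$$\phi(X,a)\le(1+o(1))\,\frac s{\kappa^2}\,\big(1+e\,t^2Q(x)\big).$$
These two bounds imply the upper bound and the last assertion.

For the lower bound, Theorem \ref{th:low} gives $\phi(\kappa\Id_p,a)\ge s/\kappa^2$, which settles the case $x\ge t^{1/4}$. For $|x|\le t^{1/4}$, use its second part with $\nu=\kappa$ and $\theta=t^{-3}$. The argument of $Q$ is $y+O(t^{-1}\log t)=x+O(t^{-1/2})$, so
$$\kappa^2\phi(\kappa\Id_p,a)\ge(1-o(1))\,st^2Q(x)-O(s/t).$$
The case $x<-t^{1/4}$ follows from the case $x=-t^{1/4}$, because $\phi$ is non-increasing in $a$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:random}}]
We use the following result of Oliveira \cite{Ol}. For $n$ i.i.d.\ isotropic vectors in $\R^k$ satisfying our moment condition, the smallest eigenvalue of the empirical second moment matrix is at least $1-C\sqrt{K(k+\log(1/\alpha))/n}$ with probability at least $1-\alpha$.

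Apply it with $\alpha=e^{-4sL}$ to each set of $2s$ columns. There are at most $e^{3sL}$ such sets. So \eqref{K} holds with $\kappa^2=(1-o(1))n$, with probability tending to $1$. All the upper bounds now follow from Corollaries \ref{cor:rec} and \ref{cor:worst}.

By Chebyshev's inequality, $\P(\|X_j\|^2>n+n^{3/4})\le K/\sqrt n$. By Markov's inequality, with probability tending to $1$ at least $p/2$ columns satisfy $\|X_j\|^2\le\nu^2:=n+n^{3/4}$. Apply Theorem \ref{th:low} to these columns. Its first part gives $\phi(X,a)\ge s/\nu^2$. For a fixed $\epsilon'\in(0,\epsilon]$, use its second part with $\theta=1/t$ at the scale $a'=(1-\epsilon')t/\sqrt n$. The argument of $Q$ tends to $-\infty$. Hence $\phi(X,a)\ge(1-o(1))\,sa'^2$ for all $a\le a'$. It remains to let $\epsilon'\to0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:ad}}]
Call $\beta$ \emph{strong} if $\beta=0$ or $\beta\in\Omega_{k,a_k}$ with $k=|\beta|_0$, and \emph{weak} otherwise. Let the type $\mathcal T$ of $\beta$ record $k$ and whether $\beta$ is strong. Fix a finitely supported prior on $s$-sparse vectors. Apply Lemma \ref{lem:area} with $I=(\mathcal T,\eta_\beta)$ and $\tau=1-\delta$.

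For each type, let $A^{\mathcal T}_\tau$ be the quantity \eqref{area} for the prior conditioned on that type, with label $\eta_\beta$. The chain rule $H(I\,|\,Y_u)=H(\mathcal T\,|\,Y_u)+H(\eta_\beta\,|\,Y_u,\mathcal T)$ gives
$$A_\tau\le\frac{2H(\mathcal T)}\delta+\E A_\tau^{\mathcal T}.$$
The weights $1/(4(k+1)^2)$ sum to less than $1$ over all types, so $H(\mathcal T)\le\E\log\big(4(k+1)^2\big)$.

For a weak type, $V(u)$ is at most the Bayes prediction risk given $Y_u$. By Theorem \ref{th:up}(i), with sparsity $k$ and noise level $u^{-1/2}$,
$$A_\tau^{\mathcal T}\le\frac{k(2L_k+C\log L_k)}{1-\delta}.$$

For a strong type with $k\ge1$, put $b_k=\sqrt\tau\,\kappa a_k$. Then $b_k/2-L_k/b_k=y_k\ge1$ and $b_k\le t_k+2y_k$. Also $Q(y_k)\le\delta/(t_ky_k)$. Corollary \ref{cor:points} with $v_\eta=b_k\eta$, and Lemma \ref{lem:seq} with sparsity $k$, give
$$A_\tau^{\mathcal T}\le\frac{2k}\delta\big(b_kJ(y_k)+14\,Q(y_k)\big)\le\frac{2k}{t_ky_k}\Big(\frac{t_k}{y_k}+16\Big)\le\frac{Ck}{y_k}.$$
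For $k=0$ we have $A_\tau^{\mathcal T}=0$.

Let $\bar A(\beta)$ be the bound just obtained for the type of $\beta$. It does not depend on the prior. By Lemma \ref{lem:area}(b), the Bayes risk is at most the prior mean of
$$B(\beta)=\frac{T(\beta)}{\sqrt{1-\delta}}+\frac1{\kappa^2}\Big(\bar A(\beta)+\frac{2\log(4(k+1)^2)}\delta\Big).$$
Lemma \ref{lem:minimax} provides one estimator with risk at most $B(\beta)$ for all $s$-sparse $\beta$. Since $T(\beta)\le k/\kappa^2$, both claims follow.
\end{proof}

\end{document}
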